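\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}{\mathcal{V}_{\rm pa}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Global end-effector formation control with up to three passive-active manipulators of zero momentum and irrational geometric phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a network of two-link manipulators in a horizontal plane, some fully-actuated and the others passive-active (PA), that is, without a motor at the first joint. Peng, Jayawardhana and Xin proposed a distributed law that is to bring the end-effectors to an infinitesimally rigid shape from nearby states, under a condition on the Jacobians. We give a law that works from every initial configuration, with the same measurements and without internal state or communication. We assume that the PA manipulators have zero angular momentum, that the shape fits strictly within the reach of the arms, and that one elbow revolution turns each passive joint by an irrational multiple of $\pi$. The joints can rotate without limit, and each manipulator is given its own nominal angles. With at most three PA manipulators, the network converges exponentially to the exact shape. With more, any prescribed accuracy can be obtained, but the exact shape is unreachable from almost every initial configuration, unless the PA bases themselves form their part of the shape. We also prove that the original law converges locally, within the level sets of the PA first integrals, without any Jacobian condition.
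\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{team} of manipulators that handles a common object has to arrange its end-effectors in a prescribed shape, preferably from local measurements only. For fully-actuated manipulators, Wu et al.~\cite{wu} achieve this locally by placing virtual springs on the edges of a rigid graph. For single integrators that move freely in the plane, Zhao et al.~\cite{zhao} have recently obtained almost global convergence, using auxiliary states and communication between neighbors. Neither result applies when a motor is missing or has failed.

A basic underactuated case is the passive-active (PA) manipulator, a horizontal two-link arm driven only at the elbow. If it starts at rest, its end-effector is confined to a curve that depends on the initial configuration \cite{oriolo,lai}. Peng et al.~\cite{peng} use this fact to extend the virtual-spring law to mixed groups of fully-actuated and PA manipulators. Their Theorem~3.1 asserts local convergence under a nonsingularity condition on the Jacobians. It gives no rate, and it does not say when the curves contain a formation at all. In \cite{flex}, the same authors add torsional springs to the joints, which turns the curves of rest positions into fixed circles. By counting equations, they observe that four or more underactuated manipulators overdetermine the formation \cite[Remark~3.1]{flex}.

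In this paper, we solve the problem of \cite{peng} globally. One revolution of the elbow turns the passive joint by a fixed angle, which is a classical geometric phase \cite{mmr}. If this angle is an irrational multiple of $\pi$, the elbow alone can bring the arm close to any posture. This is so for almost all inertial parameters, including those simulated in \cite{peng}.

Firstly, we add to the law of \cite{peng} a dead-zone spring, similar to those of region-reaching control \cite{cheah}. It is centered at precomputed nominal angles, shifted by a number of elbow revolutions that each PA manipulator reads from its own state. Suppose that the PA momenta are zero, the phases are irrational, and the shape fits strictly within reach. For at most three PA manipulators, we prove exponential convergence to the exact shape from every initial configuration (Theorem~\ref{thm:main}). No Jacobian condition is assumed, and the arms may cross singularities. The two main steps are that a suitable choice of elbow postures always provides the required transversality, and that the dead zones remove all undesired equilibria without creating new ones.

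Secondly, we show that zero momentum is necessary and that, apart from one special layout of the bases, the number three cannot be increased by any control (Theorem~\ref{thm:limit}). Thirdly, we return to the original law. The proof in \cite{peng} has a gap, described in Remark~\ref{rem:gap}. We prove local convergence within the level sets of the PA first integrals, for any number of PA manipulators and without the Jacobian condition (Theorem~\ref{thm:local}).

Section~\ref{sec:pre} sets up the model and the problem. Section~\ref{sec:main} contains the controller and the proofs. Section~\ref{sec:ex} applies the results to the network of \cite{peng}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

There are $N\ge2$ manipulators. The first $N_1\ge0$ are fully-actuated, and the other $N_2=N-N_1$, indexed by $\PA:=\{N_1+1,\dots,N\}$, are PA. We use the model of \cite{peng}, in which joint angles are real numbers. It includes no friction, joint limits or collisions.

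\emph{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\col$ for stacking, and $D$ for the derivative of a map. For $y\in\R^2$, let $y^\perp:=\col(-y_2,y_1)$.

\subsection{Manipulator Dynamics and Kinematics}

Manipulator $i$ has joint angles $q_i=\col(q_{i,1},q_{i,2})$ and obeys
\begin{equation}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=u_i, \label{eq:dyn}
\end{equation}
where $u_{i,1}=0$ for $i\in\PA$. The symmetric matrix $M_i$ and the matrix $C_i$ are given by
\begin{align*}
M_{i,11}&=\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos q_{i,2},\\
M_{i,12}&=\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2},\qquad M_{i,22}=\alpha_{i,2},\\
C_i&=\alpha_{i,3}\sin q_{i,2}
\begin{bmatrix}-\dot q_{i,2}&-\dot q_{i,1}-\dot q_{i,2}\\ \dot q_{i,1}&0\end{bmatrix}.
\end{align*}
The inertial parameters satisfy $\alpha_{i,1},\alpha_{i,2}>0$ and $\alpha_{i,1}\alpha_{i,2}>\alpha_{i,3}^2$. Thus $M_i$ is uniformly positive definite, and $\dot M_i=C_i+C_i^\top$.

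With base $x_{i0}$ and link lengths $L_{i,1},L_{i,2}>0$, the end-effector is at $x_i=x_{i0}+h_i(q_i)$, where
\[
h_i(q_i)=\begin{bmatrix}-L_{i,1}\sin q_{i,1}-L_{i,2}\sin(q_{i,1}+q_{i,2})\\ L_{i,1}\cos q_{i,1}+L_{i,2}\cos(q_{i,1}+q_{i,2})\end{bmatrix}.
\]
Let $J_i:=Dh_i$. Every point of the open annulus
\[
\mathcal A_i:=\{y:|L_{i,1}-L_{i,2}|<\|y-x_{i0}\|<L_{i,1}+L_{i,2}\}
\]
is attained by exactly two postures modulo $2\pi$. They have opposite elbow angles with $\sin q_{i,2}\neq0$, and $J_i$ is invertible at both. The stacked vectors are denoted by $q$ and $x=x(q)$.

\subsection{Properties of the Underactuated PA Manipulator}

For $i\in\PA$, define the angular momentum $p_i:=M_{i,11}\dot q_{i,1}+M_{i,12}\dot q_{i,2}$ and the functions
\[
F_i(s):=\int_0^s\frac{M_{i,12}}{M_{i,11}}\,{\rm d}q_{i,2},\qquad
\eta_i(q_i):=q_{i,1}+F_i(q_{i,2}).
\]
The next lemma restates the known integrability property.

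\begin{lemma}[\cite{oriolo,lai}]\label{lem:int}
Under any input, $p_i$ is constant. If $p_i=0$, then $\eta_i$ is constant too. Moreover, $F_i(s+2\pi)=F_i(s)+\Delta_i$, where
\[
\Delta_i:=\pi(1+\gamma_i),\quad
\gamma_i:=\frac{\alpha_{i,2}-\alpha_{i,1}}{\sqrt{(\alpha_{i,1}+\alpha_{i,2})^2-4\alpha_{i,3}^2}}.
\]
\end{lemma}

\begin{IEEEproof}
The first row of \eqref{eq:dyn} reads $\dot p_i=0$, and $\dot\eta_i=p_i/M_{i,11}$. The last claim follows from
\begin{equation}
\frac{M_{i,12}}{M_{i,11}}=\frac12+\frac{\alpha_{i,2}-\alpha_{i,1}}{2M_{i,11}} \label{eq:ratio}
\end{equation}
and $\int_0^{2\pi}(A+B\cos s)^{-1}{\rm d}s=2\pi/\sqrt{A^2-B^2}$ for $A>|B|$.
\end{IEEEproof}

Let $\theta_i$ and $\tau_i$ be the actuated angles and the motor torques of manipulator $i$. They are $q_i$ and $u_i$ for $i\notin\PA$, and $q_{i,2}$ and $u_{i,2}$ for $i\in\PA$. Their stacks $\theta,\tau$ lie in $\R^n$, where $n:=2N-N_2$. Put $T_i:=I_2$ for $i\notin\PA$ and $T_i:=\col(-M_{i,12}/M_{i,11},1)$ for $i\in\PA$, and let $\bar J_i:=J_iT_i$. The corresponding block diagonal matrices are $M,C,T,\bar J$.

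If all $p_i$ vanish, then $q$ is determined by $\theta$ and the constants $\eta_i$, with $\dot q=T\dot\theta$ and $\dot x=\bar J\dot\theta$. Multiplying by $T^\top$ turns \eqref{eq:dyn} into the equivalent system
\begin{equation}
H(\theta)\ddot\theta+\Gamma(\theta,\dot\theta)\dot\theta=\tau, \label{eq:red}
\end{equation}
where $H:=T^\top MT$ and $\Gamma:=T^\top(M\dot T+CT)$. These matrices are periodic in $\theta$ and do not depend on the $\eta_i$. The matrix $H$ is bounded and uniformly positive definite, and for some constant $c_\Gamma$,
\begin{equation}
\dot H=\Gamma+\Gamma^\top,\qquad \|\Gamma\|\le c_\Gamma\|\dot\theta\|. \label{eq:skew}
\end{equation}

The working space $\mathcal W_i$ is the closure of $\mathcal A_i$ for $i\notin\PA$. For $i\in\PA$ it is the curve
\[
\mathcal W_i:=\{x_{i0}+h_i(q_i):\eta_i(q_i)=\eta_i(q_i(0))\}.
\]
We put $\mathcal W:=\mathcal W_1\times\dots\times\mathcal W_N$.

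\subsection{Formation Graph and Formation Control Problem}

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$, and let $x^*$ consist of $N$ distinct points. If edge $k$ joins $i$ and $j$, put $z_k:=x_i-x_j$ and $e_k:=\|z_k\|^2-\|x_i^*-x_j^*\|^2$. Let $\mathcal I_i$ be the set of edges at $i$. The gradient of $\frac12\|e\|^2$ with respect to $x_i$ is denoted by $\hat e_i$, and it depends only on $\{z_k\}_{k\in\mathcal I_i}$. The desired formations are
\[
\mathcal S:=\{\col(Rx_1^*+b,\dots,Rx_N^*+b):R\in\mathbf{SO}(2),\,b\in\R^2\},
\]
and the reachable ones are $\mathcal S_W:=\mathcal S\cap\mathcal W$.

Throughout, $(\mathcal G,x^*)$ is infinitesimally rigid, which means that $De(x^*)$ has rank $2N-3$. We recall two standard consequences \cite{asimow}. At any $\bar x\in\mathcal S$, the kernel of $De(\bar x)$ is the tangent space of the three-dimensional manifold $\mathcal S$, namely
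\begin{equation}
\{\col(v+\Omega\bar x_1^\perp,\dots,v+\Omega\bar x_N^\perp):v\in\R^2,\ \Omega\in\R\}. \label{eq:tan}
\end{equation}
Next, let $\tilde e$ consist of $2N-3$ components of $e$ with independent derivatives at $\bar x$. Near $\bar x$, the zero set of $\tilde e$ is a three-dimensional manifold containing $\mathcal S$. Hence, for $x$ near $\bar x$,
\begin{equation}
\tilde e(x)=0\iff e(x)=0\iff x\in\mathcal S. \label{eq:rigid}
\end{equation}

\begin{problem}[{\cite[Problem 2.1]{peng}}]\label{prob}
Find control laws
\begin{equation}
\tau_i=\sigma_i(\{z_k\}_{k\in\mathcal I_i},q_i,\dot q_i),\qquad i=1,\dots,N, \label{eq:form}
\end{equation}
under which $x(t)\to\mathcal S_W$ and $\dot q(t)\to0$.
\end{problem}

The set $\mathcal S_W$ depends on the initial angles of all PA manipulators, whereas the functions $\sigma_i$ must not.

\section{Proposed Distributed Formation Controller}\label{sec:main}

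\subsection{Control Law and Main Result}

The global result needs three assumptions.

\begin{assumption}\label{as:mom}
$p_i(0)=0$ for all $i\in\PA$.
\end{assumption}

\begin{assumption}\label{as:fit}
The set $\mathcal S\cap(\mathcal A_1\times\dots\times\mathcal A_N)$ is not empty.
\end{assumption}

\begin{assumption}\label{as:irr}
$\gamma_i$ is irrational for all $i\in\PA$.
\end{assumption}

Assumption~\ref{as:mom} covers the start from rest required in \cite{peng}. Assumption~\ref{as:fit} involves neither the actuation nor the initial state. With closed annuli in place of open ones, it is necessary even for a fully-actuated group. Assumption~\ref{as:irr} excludes a set of parameters of measure zero, since $\gamma_i$ is a nonconstant analytic function of them.

We first choose a nominal configuration.

\begin{lemma}\label{lem:nom}
Under Assumptions~\ref{as:fit} and~\ref{as:irr}, there is $\bar q$ such that $\bar x:=x(\bar q)\in\mathcal S$ and
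\begin{equation}
\dim\ker\big(De(\bar x)\bar J(\bar q)\big)=\max\{3-N_2,0\}. \label{eq:ker}
\end{equation}
The formation $\bar x$ can be taken arbitrarily close to any element of the set in Assumption~\ref{as:fit}.
\end{lemma}

\begin{IEEEproof}
Consider one PA manipulator and omit its index. Let $r^2:=\|h\|^2=L_1^2+L_2^2+2L_1L_2\cos q_2$. In complex notation, $h={\rm i}{\rm e}^{{\rm i}q_1}(L_1+L_2{\rm e}^{{\rm i}q_2})$. For $r>0$, its logarithmic derivative and \eqref{eq:ratio} give
\begin{equation}
\begin{aligned}
\bar J&=-\frac{L_1L_2\sin q_2}{r^2}\,h+\omega\,h^\perp,\\
\omega&:=\frac{L_2^2-L_1^2}{2r^2}-\frac{\alpha_2-\alpha_1}{2M_{11}}.
\end{aligned}\label{eq:polar}
\end{equation}
The two postures at a point of $\mathcal A$ have the same $\omega$ and opposite nonzero coefficients of $h$. Their vectors $\bar J$ are therefore independent whenever $\omega\ne0$.

The equation $\omega=0$ reads $(L_2^2-L_1^2)M_{11}=(\alpha_2-\alpha_1)r^2$, which is affine in $\cos q_2$. Suppose that it holds identically. Since $\gamma\neq0$, we have $\alpha_1\ne\alpha_2$. Thus $L_1\ne L_2$ and $M_{11}=\chi r^2$ with $\chi=(\alpha_2-\alpha_1)/(L_2^2-L_1^2)$. Comparing coefficients gives $\alpha_1=\chi L_1^2$, $\alpha_2=\chi L_2^2$ and $\alpha_3=\chi L_1L_2$, which contradicts $\alpha_1\alpha_2>\alpha_3^2$. So $\omega$ vanishes on at most one circle in $\mathcal A$. An arbitrarily small translation of the given formation therefore yields $\bar x\in\mathcal S$ with all $\bar x_i\in\mathcal A_i$ and with $\omega\neq0$ for every PA manipulator.

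It remains to choose the postures. For $i\in\PA$, let $\zeta_i\neq0$ be normal to $\bar J_i(\bar q_i)$, and put
\begin{equation}
w_i:=\col(\zeta_i,\zeta_i^\top\bar x_i^\perp)\in\R^3. \label{eq:w}
\end{equation}
The matrix $\bar J(\bar q)$ is injective, with range $\{y:\zeta_i^\top y_i=0,\ i\in\PA\}$. By \eqref{eq:tan}, the kernel in \eqref{eq:ker} is isomorphic to the space of vectors $\col(v,\Omega)$ orthogonal to all $w_i$. So we need $\min\{N_2,3\}$ of the $w_i$ to be independent.

The two postures of manipulator $i$ offer two candidates for $w_i$, and these span the plane $\Pi_i:=\{\col(\zeta,\zeta^\top\bar x_i^\perp):\zeta\in\R^2\}$. This settles $N_2\le2$. For $N_2\geq3$, take distinct $i,j,l\in\PA$. We have $\Pi_i\neq\Pi_l$ because $\bar x_i\neq\bar x_l$, so we can choose $w_i\notin\Pi_l$. Then choose $w_j$ not parallel to $w_i$. These two vectors span a plane other than $\Pi_l$, and one candidate for $w_l$ lies outside it.
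\end{IEEEproof}

Fix such a $\bar q$ and let $\delta>0$. For $i\in\PA$, let $m_i(q_i)$ be the first integer $m$ in the list $0,1,-1,2,-2,\dots$ for which
\begin{equation}
\operatorname{dist}\big(\eta_i(q_i)-\eta_i(\bar q_i)-m\Delta_i,\ 2\pi\mathbb Z\big)<\delta. \label{eq:turn}
\end{equation}
By Assumption~\ref{as:irr}, the multiples of $\Delta_i$ are dense modulo $2\pi$. The open arcs of half-length $\delta$ around them cover the circle, and finitely many of them suffice. So $m_i$ is well defined and bounded. Put
\[
\theta_i^\circ:=\begin{cases}\bar q_i,&i\notin\PA,\\ \bar q_{i,2}+2\pi m_i(q_i),&i\in\PA.\end{cases}
\]
For $a>0$, let $\dz_a(s):=\operatorname{sign}(s)\max\{|s|-a,0\}$, applied componentwise to vectors. The proposed law is
\begin{equation}
\tau_i=-K_P\bar J_i^\top(q_i)\hat e_i-K_D\dot\theta_i-K_A\dz_a(\theta_i-\theta_i^\circ). \label{eq:law}
\end{equation}
It has the form \eqref{eq:form}. It equals the law of \cite{peng} if $K_A=0$, and also, for any $K_A$, whenever $q$ is near $\bar q$.

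\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:fit} and~\ref{as:irr} hold, let $\bar q$ be as in Lemma~\ref{lem:nom}, and let $K_P,K_D,\varepsilon>0$. There are $a,\delta,K_A,\lambda>0$ such that the following holds for every initial state that satisfies Assumption~\ref{as:mom}.
\begin{enumerate}
\item The closed loop \eqref{eq:dyn}, \eqref{eq:law} has a unique solution on $[0,\infty)$. There is $q_\infty$ with $\|x(q_\infty)-\bar x\|\le\varepsilon$ and
\[
\|q(t)-q_\infty\|+\|\dot q(t)\|=O({\rm e}^{-\lambda t}),
\]
where the implied constant may depend on the initial state.
\item If $N_2\le3$, then $x(q_\infty)\in\mathcal S_W$. In particular, $\mathcal S_W$ is not empty and Problem~\ref{prob} is solved.
\end{enumerate}
Both claims remain true, with the same law, if each base is displaced by a constant vector of length at most $\delta$.
\end{theorem}

\begin{remark}
The law does not simply regulate the arms to $\bar q$. The point $\bar x_i$ lies on the curve $\mathcal W_i$ for only countably many values of $\eta_i$. The final formation has to lie on all the PA curves at once, while each manipulator knows at most its own. The network finds it through the measurements $z_k$.
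\end{remark}

\subsection{Stability Analysis}

We first write the closed loop as a damped gradient system. Let $\mu$ collect numbers $\mu_i$, $i\in\PA$, and base displacements $b_1,\dots,b_N$. For $\vartheta\in\R^n$, define $X(\vartheta,\mu)$ by $X_i:=x_{i0}+b_i+h_i(\bar q_i+\vartheta_i)$ for $i\notin\PA$, and by
\[
X_i:=x_{i0}+b_i+h_i\big(\eta_i(\bar q_i)+\mu_i-F_i(\bar q_{i,2}+\vartheta_i),\ \bar q_{i,2}+\vartheta_i\big)
\]
for $i\in\PA$. Then $X(0,0)=\bar x$. Put $E:=e\circ X$, $\Phi:=\frac12\|E\|^2$ and
\[
P:=K_P\Phi+\tfrac12K_A\|d\|^2,\qquad d:=\dz_a(\vartheta).
\]
Derivatives of these functions are taken with respect to $\vartheta$, so that $\nabla P=K_P\nabla\Phi+K_Ad$.

Under Assumption~\ref{as:mom}, $\eta_i$ is constant whatever the input. Hence $m_i$ and $\theta_i^\circ$ are constant, and no solution crosses a discontinuity of \eqref{eq:law}. Let $\vartheta:=\theta-\theta^\circ$. For $i\in\PA$, Lemma~\ref{lem:int} gives $q_{i,1}=\eta_i-m_i\Delta_i-F_i(\bar q_{i,2}+\vartheta_i)$. By \eqref{eq:turn} and the periodicity of $h_i$, there is a constant $\mu$ with $\|\mu\|_\infty\le\delta$ such that
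\begin{equation}
x=X(\vartheta,\mu),\qquad \tau=-\nabla P(\vartheta,\mu)-K_D\dot\vartheta. \label{eq:loop}
\end{equation}

Since $h_i$ and $F_i'$ are smooth and periodic, $E$ and its derivatives are bounded for $\vartheta\in\R^n$ and $\|\mu\|_\infty\le1$. On this set, let $G>0$ bound $\Phi$ and $\|\nabla\Phi\|$, and let $\Lambda>0$ bound $\|D^2E\|$. The main step is a Polyak--\L{}ojasiewicz inequality on the whole of $\R^n$.

\begin{lemma}\label{lem:pl}
For every sufficiently small $a>0$ and every $K_A\ge2K_PG/a$, there are $\delta\in(0,a]$ and $c_0>0$ with the following properties. If $\|\mu\|_\infty\le\delta$, then $P(\cdot,\mu)$ attains its minimum $P_*$, all minimizers lie in $Q:=\{\vartheta:\|\vartheta\|_\infty\le2a\}$, and
\begin{equation}
\|\nabla P\|^2\ge c_0(P-P_*)\quad\text{on }\R^n. \label{eq:pl}
\end{equation}
If $N_2\le3$, then $P_*=0$ and $X\in\mathcal S$ at every minimizer.
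\end{lemma}

\begin{IEEEproof}
We take $a\le1$ and proceed in three steps.

\emph{Step 1: outside $Q$.} Here $\|d\|\ge a$, so $K_P\|\nabla\Phi\|\le K_A\|d\|/2$. Therefore
\[
\|\nabla P\|\ge\tfrac12K_A\|d\|>0,\qquad P\le\Big(\frac{K_PG}{a^2}+\frac{K_A}2\Big)\|d\|^2 .
\]
The function $P$ is coercive, so it has minimizers. They are critical points and hence lie in $Q$. Since $P_*\ge0$, the two estimates give \eqref{eq:pl} outside $Q$.

\emph{Step 2: inside $Q$, for $N_2\le3$.} Let $\tilde E:=\tilde e\circ X$. The matrices $D\tilde E(0,0)$ and $DE(0,0)$ have the same kernel. By \eqref{eq:ker}, $D\tilde E(0,0)$ has rank $n-(3-N_2)=2N-3$, so it is surjective. Choose a matrix $A$ with $3-N_2$ rows such that $(\vartheta,\mu)\mapsto(\tilde E,A\vartheta,\mu)$ has an invertible derivative at the origin. Its local inverse has a Lipschitz constant $\kappa>0$. Let $(\vartheta',\mu)$ be the preimage of $(0,A\vartheta,\mu)$. By \eqref{eq:rigid}, for all $(\vartheta,\mu)$ near the origin,
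\begin{equation}
E(\vartheta',\mu)=0,\qquad\|\vartheta-\vartheta'\|\le\kappa\|E(\vartheta,\mu)\|. \label{eq:eb}
\end{equation}

Take $a\le1/(36n\kappa\Lambda)$ so small that, for $\vartheta\in Q$ and $\|\mu\|_\infty\le a$, property \eqref{eq:eb} holds, $\Lambda\kappa^2\|E\|\le1$, and \eqref{eq:rigid} applies to $X(\vartheta,\mu)$. Then take $\delta\le a$ such that $\kappa\|E(0,\mu)\|\le a/2$ for $\|\mu\|_\infty\le\delta$, and fix such a $\mu$. Applied at $\vartheta=0$, \eqref{eq:eb} provides a zero $\vartheta^0$ of $E$ with $\|\vartheta^0\|\le a/2$. It lies in the dead zone, so $P_*=0$. Every minimizer is thus a zero of $E$ in $Q$, and $X\in\mathcal S$ there by \eqref{eq:rigid}.

Let $\vartheta\in Q$. For any zero $\xi$ of $E$, Taylor's formula at $\vartheta$ gives $\|DE\,(\vartheta-\xi)-E\|\le\frac\Lambda2\|\vartheta-\xi\|^2$. Since $\nabla\Phi=DE^\top E$,
\begin{equation}
\nabla\Phi^\top(\vartheta-\xi)\ge\|E\|^2-\tfrac\Lambda2\|E\|\,\|\vartheta-\xi\|^2. \label{eq:tay}
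\end{equation}
We use this twice. For $\xi=\vartheta'$, it yields $\kappa\|E\|\|\nabla\Phi\|\ge\frac12\|E\|^2$, and hence
\begin{equation}
K_P\|E\|\le2\kappa K_P\|\nabla\Phi\|\le2\kappa\big(\|\nabla P\|+K_A\|d\|\big). \label{eq:E}
\end{equation}
Now let $\xi=\vartheta^0$. We have $\|\vartheta-\vartheta^0\|\le\rho:=3a\sqrt n$, and $\kappa\Lambda\rho^2\le a/4$. If a component of $d$ is nonzero, the same component of $\vartheta-\vartheta^0$ has the same sign and has modulus at least $a/2$. Thus $d^\top(\vartheta-\vartheta^0)\ge\frac a2\|d\|$. With \eqref{eq:tay} and \eqref{eq:E}, we obtain
\begin{align*}
\rho\|\nabla P\|&\ge\nabla P^\top(\vartheta-\vartheta^0)\\
&\ge\tfrac a2K_A\|d\|-\tfrac\Lambda2\rho^2K_P\|E\|\\
&\ge\tfrac a4K_A\|d\|-\tfrac a4\|\nabla P\|.
\end{align*}
Hence $K_A\|d\|\le(12\sqrt n+1)\|\nabla P\|$, and \eqref{eq:E} gives $K_P\|E\|\le2\kappa(12\sqrt n+2)\|\nabla P\|$. These two bounds prove \eqref{eq:pl} on $Q$.

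\emph{Step 3: inside $Q$, for $N_2\ge4$.} By \eqref{eq:ker}, the Hessian of $\Phi$ at the origin, which is $DE^\top DE$, is positive definite. For small $a$ and $\delta=a$, there is thus $\sigma>0$ with $\nabla^2\Phi\succeq\sigma I$ for $\vartheta\in Q$ and $\|\mu\|_\infty\le\delta$. The function $\|d\|^2$ is convex, so $P$ is strongly convex on $Q$. For a minimizer $\xi\in Q$ and any $\vartheta\in Q$,
\[
P_*\ge P+\nabla P^\top(\xi-\vartheta)+\frac{K_P\sigma}2\|\xi-\vartheta\|^2\ge P-\frac{\|\nabla P\|^2}{2K_P\sigma}.
\]
None of the constants in the three steps depends on $\mu$.
\end{IEEEproof}

The next lemma adapts the argument of Haraux and Jendoubi \cite{hj}, see also \cite{bbj}, to a variable mass matrix.

\begin{lemma}\label{lem:conv}
Let $\Psi:\R^n\to[0,\infty)$ have an $\ell$-Lipschitz gradient, and apply $\tau=-\nabla\Psi(\theta)-K_D\dot\theta$ to \eqref{eq:red}. Solutions are unique and exist on $[0,\infty)$. Put $U:=\Psi+\frac12\dot\theta^\top H\dot\theta$. Suppose that $U(0)\le U_0$ and that $\|\nabla\Psi\|\ge c_1\Psi^\nu$ along the solution on $[0,t_1)$, where $c_1>0$ and $\frac12\le\nu<1$. Then
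\begin{equation}
\int_s^{t_1}\|\dot\theta\|\,{\rm d}t\le c_2U(s)^{1-\nu},\qquad0\le s<t_1. \label{eq:len}
\end{equation}
If $t_1=\infty$, then $U(t)\to0$, and for $\nu=\frac12$ we have $U(t)\le4U(0){\rm e}^{-c_3t}$. The constants $c_2,c_3>0$ depend only on $U_0,\ell,c_1,\nu,K_D$ and the inertial parameters.
\end{lemma}

\begin{IEEEproof}
The vector field is locally Lipschitz, and \eqref{eq:skew} gives $\dot U=-K_D\|\dot\theta\|^2$. So $\dot\theta$ is bounded and the solution is global. From $0\le\Psi(\theta-\nabla\Psi/\ell)\le\Psi-\|\nabla\Psi\|^2/(2\ell)$ we get $\|\nabla\Psi\|^2\le2\ell U\le2\ell U_0$. By \eqref{eq:skew},
\[
\tfrac{\rm d}{{\rm d}t}(H\dot\theta)=\Gamma^\top\dot\theta-\nabla\Psi-K_D\dot\theta .
\]
The function $t\mapsto\nabla\Psi(\theta(t))$ is Lipschitz, and its derivative has norm at most $\ell\|\dot\theta\|$. Hence $Y:=\nabla\Psi^\top H\dot\theta$ satisfies $|Y|\le c_4U$ and, almost everywhere,
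\begin{align*}
\dot Y&\le\big(\ell\|H\|+c_\Gamma\|\nabla\Psi\|\big)\|\dot\theta\|^2-\|\nabla\Psi\|^2+K_D\|\nabla\Psi\|\|\dot\theta\|\\
&\le c_5\|\dot\theta\|^2-\tfrac12\|\nabla\Psi\|^2.
\end{align*}
Let $g:=\|\dot\theta\|+\|\nabla\Psi\|$. For small $\beta>0$, the function $U_\beta:=U+\beta Y$ satisfies $U/2\le U_\beta\le2U$ and $\dot U_\beta\le-c_6g^2$. Since $2\nu\ge1$ and $\dot\theta$ is bounded, the hypothesis gives $U_\beta^\nu\le c_7g$ on $[0,t_1)$. As long as $U>0$, it follows that
\[
\tfrac{\rm d}{{\rm d}t}U_\beta^{1-\nu}\le-(1-\nu)\frac{c_6}{c_7}\,g,\qquad
\dot U_\beta\le-\frac{c_6}{c_7^2}U_\beta^{2\nu}.
\]
If $U$ reaches zero, the solution stays at rest from then on. Integrating the two inequalities proves the claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $a,\delta,K_A$ by Lemma~\ref{lem:pl}, with $a$ so small that $\|X-\bar x\|\le\varepsilon$ for $\vartheta\in Q$ and $\|\mu\|_\infty\le a$. By \eqref{eq:loop} and \eqref{eq:pl}, Lemma~\ref{lem:conv} applies to $\Psi(\theta):=P(\theta-\theta^\circ,\mu)-P_*$ with $\nu=\frac12$ and $t_1=\infty$. The constants $\ell$ and $c_1$ do not depend on $\mu$ or $\theta^\circ$. In particular, $U\to0$.

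Apply the lemma again, with $U_0=1$, from a time at which $U\le1$. This gives $U=O({\rm e}^{-2\lambda t})$ with $\lambda$ independent of the initial state. By \eqref{eq:len}, $\vartheta$ converges at the rate ${\rm e}^{-\lambda t}$, and $\dot\vartheta$ tends to zero at the same rate. The same holds for $q$ and $\dot q$, because $\dot q=T\dot\theta$ with $T$ bounded. The limit of $\vartheta$ minimizes $P$. By Lemma~\ref{lem:pl} it lies in $Q$, which proves the first claim. If $N_2\le3$, the same lemma gives $x(q_\infty)\in\mathcal S$. Finally, $x(q_\infty)\in\mathcal W$ because the $\eta_i$ are conserved.
\end{IEEEproof}

\begin{remark}
Assumption~\ref{as:irr} was used only to have $\gamma_i\neq0$ and to solve \eqref{eq:turn}. The theorem therefore also holds for a rational $\gamma_i\ne0$ if the reduced denominator of $\Delta_i/2\pi$ exceeds $\pi/\delta$. Some condition on the parameters is needed. If $L_{i,1}=L_{i,2}$ and $\gamma_i=0$, then $q_{i,1}+q_{i,2}/2$ is constant. The end-effector stays on a line through its base, and this line may miss every formation that the other arms can reach.
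\end{remark}

\subsection{Necessary Conditions and the Original Law}

We now show that Assumption~\ref{as:mom} and the bound $N_2\le3$ are not artifacts of \eqref{eq:law}. The second claim below is a rigorous counterpart, for the present model, of the count in \cite[Remark~3.1]{flex}.

\begin{theorem}\label{thm:limit}
The following holds under any control.
\begin{enumerate}
\item If $\dot q(t)\to0$, then Assumption~\ref{as:mom} is satisfied.
\item Let $N_2\ge4$, and suppose that no $x\in\mathcal S$ has $x_i=x_{i0}$ for all $i\in\PA$. Then $\mathcal S_W$ is empty for Lebesgue almost every $q(0)$, and Problem~\ref{prob} has no solution from these configurations.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The first claim holds because $p_i$ is constant and $M_i$ is bounded. For the second, let $Z$ be the set of tuples $(q_i)_{i\in\PA}$, taken modulo $2\pi$, whose end-effector positions extend to an element of $\mathcal S$. It is semialgebraic in the sines and cosines of the angles. Split $Z$ according to the set $I:=\{i\in\PA:x_i=x_{i0}\}$. By hypothesis, $|I|\le N_2-1$.

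The points $x_i^*$ are distinct. So the elements of $\mathcal S$ with a given $I$ form a set of dimension at most $3$, $1$ or $0$ when $|I|=0$, $|I|=1$ or $|I|\ge2$, respectively. Each element allows at most two postures for $i\notin I$, and at most a circle of postures for $i\in I$. The dimension of a semialgebraic set is at most that of a projection plus the largest fiber dimension, and projections do not increase dimension \cite[Ch.~4]{dries}. Hence the pieces of $Z$ have dimension at most $3$, $2$ or $|I|$, all less than $N_2$.

The lift of $Z$ to $\R^{2N_2}$ is therefore a countable union of $C^1$ manifolds of dimension less than $N_2$. Its image under the smooth map $(\eta_i)_{i\in\PA}$ has measure zero in $\R^{N_2}$. If $\mathcal S_W$ is not empty, then $(\eta_i(q_i(0)))_{i\in\PA}$ lies in this image. Since $q_i\mapsto(\eta_i,q_{i,2})$ preserves area, Fubini's theorem finishes the proof.
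\end{IEEEproof}

Our last result concerns the unmodified law of \cite{peng}. It needs neither Assumption~\ref{as:fit} nor Assumption~\ref{as:irr}.

\begin{theorem}\label{thm:local}
Let $K_A=0$ and $K_P,K_D>0$, let $N_2$ be arbitrary, and let $q^*$ be any configuration, singular or not, with $x(q^*)\in\mathcal S$. Consider initial states that satisfy Assumption~\ref{as:mom} and $\eta_i(q_i(0))=\eta_i(q_i^*)$ for all $i\in\PA$. If such a state is close enough to $(q^*,0)$, then $q(t)$ stays in any prescribed neighborhood of $q^*$, $\dot q(t)\to0$, and $x(t)$ converges to a point of $\mathcal S_W$.
\end{theorem}

\begin{IEEEproof}
On the given level set, $\Psi:=\frac12K_P\|e\|^2$ is a real-analytic function of $\theta$ with bounded Hessian. It vanishes at the point $\theta^*$ that corresponds to $q^*$. By the gradient inequality of \L{}ojasiewicz \cite{loj}, there are $c_1>0$ and $\nu\in[\frac12,1)$ such that $\|\nabla\Psi\|\ge c_1\Psi^\nu$ on an open ball around $\theta^*$. Take its radius $r_0$ so small that the ball lies in the prescribed neighborhood and \eqref{eq:rigid}, with $\bar x=x(q^*)$, applies on it.

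Let $t_1$ be the first exit time from the ball. Near $(q^*,0)$ we have $U(0)\le1$ and $\|\theta(0)-\theta^*\|+c_2U(0)^{1-\nu}<r_0/2$. Then \eqref{eq:len} forces $t_1=\infty$ and shows that $\theta$ converges inside the ball. Since $U\to0$, the velocity tends to zero and $e=0$ at the limit. The claim follows from \eqref{eq:rigid}.
\end{IEEEproof}

\begin{remark}\label{rem:gap}
Equation (26) in the arXiv version of \cite{peng} equates the derivative of the potential along a PA curve with each of the two terms of the chain rule, whereas it is their sum. The conclusion $\hat e_i=0$ drawn from it is therefore not justified, and we have not used it. Theorem~\ref{thm:local} establishes the local statement within a level set. In the situation of the second claim of Theorem~\ref{thm:limit}, it cannot be extended to all rest states near $q^*$, whatever the Jacobians are.
\end{remark}

\section{Worked Example}\label{sec:ex}

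We check the hypotheses for the network of \cite[Sec.~IV]{peng}. The numbers below are direct evaluations of the formulas, not simulation results. There are four identical arms with $L_{i,1}=L_{i,2}=1.5$ and bases at $(0,0)$, $(5,0)$, $(5,3)$ and $(0,3)$. The shape is a square of side $0.4$, and $\mathcal G$ consists of its sides and the diagonal $\{1,3\}$.

The masses and inertias given there yield $(\alpha_{i,1},\alpha_{i,2},\alpha_{i,3})=(3.15,0.75,1.125)$, so
\[
\gamma_i=-16/\sqrt{451},\qquad\Delta_i\approx44.4^\circ .
\]
Since $451=11\cdot41$, Assumption~\ref{as:irr} holds. Let $\bar x$ have the vertices $(2.3,1.3)$, $(2.7,1.3)$, $(2.7,1.7)$ and $(2.3,1.7)$. Each is at distance $\sqrt{6.98}<3$ from its base, so Assumption~\ref{as:fit} holds. Take $\bar q_{i,2}=\arccos(124/225)$ for all $i$. With the origin moved to the center of the square, \eqref{eq:polar} and \eqref{eq:w} give, for $\zeta_i=-\bar J_i^\perp$,
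\[
\begin{bmatrix}w_2&w_3&w_4\end{bmatrix}\approx
\begin{bmatrix}-0.887&-0.187&0.887\\-0.315&-0.922&0.315\\-0.240&-0.147&-0.240\end{bmatrix}.
\]
The determinant is about $-0.36$. So \eqref{eq:ker} holds in each of the three cases of \cite{peng}, namely $\PA=\{4\}$, $\{3,4\}$ and $\{2,3,4\}$. In all three, \eqref{eq:law} with suitable $a,\delta,K_A$ forms the square exponentially from every rest state. If the first arm is also PA, Theorem~\ref{thm:limit} shows that the square is almost never reachable.

The original law is not global for this network. The positions $x_1=(2.1,1.5)$, $x_2=x_4=(2.5,1.5)$ and $x_3=(2.5,1.9)$ are within reach and give $e=0$, but they do not form a square. With $K_A=0$, a network at rest there never moves.

The example also explains why \eqref{eq:law} contains the jumps of $m_i$. In every reachable square, $x_4$ lies within $3+0.4\sqrt2<\sqrt{34}$ of the second base, hence in a disk that does not contain its own base. On a connected set of configurations with $x\in\mathcal S$, the angles $q_{4,2}$ and $q_{4,1}+q_{4,2}/2$ are therefore bounded, and so is $\eta_4$. But $\eta_4$ is conserved, and it takes every real value as $q(0)$ ranges over $\R^8$. Thus no controller can take all rest states to limit configurations that form the square and depend continuously on $q(0)$.

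\section{Conclusion}\label{sec:con}

For at most three PA manipulators with zero momentum and irrational geometric phase, a static distributed law attains any infinitesimally rigid shape of distinct points that fits strictly within reach. It does so exponentially and from every initial configuration. Zero momentum is necessary, and the number three is optimal unless the PA bases already form their part of the shape. The law relies on a nominal configuration and on the exact frictionless model, and it may require many elbow revolutions. Joint limits and collision avoidance are not treated here.

\end{document}
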